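\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\text{\rm D-Reg}_T}

\title{Non-stationary Online Learning for Curved Losses:\\ Optimal Dynamic Regret for Every Comparator Measure via Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret bounds are usually proved for one measure of non-stationarity at a time, most often the path length $P_T$. For smooth mixable losses in dimension $d$, Zhang, Zhao and Sugiyama (2025) obtained $O(d\log T\,(1+T^{1/3}P_T^{2/3}))$. Under the same assumptions, we determine \emph{all} achievable dynamic regret bounds, up to universal constants. A function of the comparator sequence is achievable exactly when it satisfies a Kraft inequality for the Gaussian location model. It is then attained by exponential weights with a prior built from generic chaining. For the path length we obtain the leading term $(3\cdot2^{-5/3}+O(d^{-1/4}))\,d^{2/3}T^{1/3}P_T^{2/3}$, and show that the constant $3\cdot2^{-5/3}$ cannot be lowered. The same rate holds when $P_T$ is replaced by the deviation from any nonexpansive, possibly nonlinear, dynamics. For proper learning with Lipschitz exp-concave losses, we characterize the achievable bounds up to a factor $O(d)$.
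\end{abstract}

\section{Introduction}

In non-stationary online learning, a learner faces losses $f_1,\dots,f_T$ on a convex set $\W\subset\R^d$ and is compared with a moving sequence $u=(u_1,\dots,u_T)\in\W^T$. If it plays $w_1,\dots,w_T$, its dynamic regret \cite{Zin03} is
\[
\Reg(u)=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(u_t).
\]
A guarantee bounds this quantity by a function of $u$, for all $u$ at once. The usual choice is a function of the path length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

For convex Lipschitz losses the optimal bound is $\Theta(\sqrt{T(1+P_T)})$ \cite{ZLZ18}. Baby and Wang \cite{BW21} showed that curvature improves the rate to $T^{1/3}P_T^{2/3}$, up to logarithms and powers of $d$. Zhang, Zhao and Sugiyama \cite[Theorem 1]{ZZS25} proved the bound $O(d\log T\,(1+T^{1/3}P_T^{2/3}))$ for all smooth mixable losses, with no bound on the gradients. For exp-concave losses with bounded gradients, the dimension factor has since been reduced to $d^{2/3}$ \cite{WYY26,WZZ26}, and then to the optimal $d^{1/3}$ \cite{Li26}, up to logarithms.

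The path length can describe a comparator badly. A sequence that circles quickly under a simple law has $P_T$ of order $T$, and all the bounds above are then vacuous. Baby and Wang \cite{BW23}, who treat second differences, ask which other functions of the comparator can serve as regret bounds. The difficulty is that replacing $u$ by a simpler sequence changes an adversarial loss to first order in the approximation error. Direct discretization therefore gives suboptimal rates.

\begin{table}[t]
\centering\small
\caption{Dynamic regret with regularity parameters normalized to one. Here $c_*=3\cdot2^{-5/3}$, and $P_T^\Phi$ is the deviation from nonexpansive dynamics. The bound marked $\dagger$ is for convex Lipschitz losses.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Losses & Measure & Reference & Guarantee\\
\midrule
Smooth, mixable & $P_T$ & \cite{ZZS25} & $O(d\log T\,(1+T^{1/3}P_T^{2/3}))$\\
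 & $P_T$ & Theorem \ref{thm:path} & $(c_*+O(d^{-1/4}))\,d^{2/3}T^{1/3}P_T^{2/3}+O(d\log T)$\\
 & arbitrary & Theorem \ref{thm:main} & optimal up to universal constants\\
\midrule
Lipschitz, exp-concave & $P_T$ & \cite{Li26} & $\tilde O(d+d^{1/3}T^{1/3}P_T^{2/3})$\\
 & arbitrary & Theorem \ref{thm:oco} & optimal up to $O(d)$\\
\midrule
Either class & $P_T^\Phi$ & \cite{ZLZ18}$^\dagger$ & $O\big((T(1+P_T^\Phi))^{1/2}\big)$\\
 & $P_T^\Phi$ & Cor.~\ref{cor:dyn}, Sec.~\ref{sec:oco} & $O(d^{2/3}T^{1/3}(P_T^\Phi)^{2/3}+d\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Results.} We answer this question under the assumptions of \cite[Theorem 1]{ZZS25}. Section~\ref{sec:method} shows that any bound achievable for one particular problem, Gaussian density prediction, is achievable up to a universal constant for every smooth mixable problem. Achievability thus reduces to a single integral inequality, in which neither the adversary nor the order of the rounds appears.

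Section~\ref{sec:inst} gives two consequences (Table~\ref{tab}). The first is the minimax regret for the path length, including its leading constant as $d\to\infty$. It shows in particular that the factor $d^{1/3}$ of \cite{Li26} cannot extend to smooth mixable losses. The second is a fast rate against comparators that approximately follow a nonlinear dynamical model. Section~\ref{sec:oco} treats proper learning in general online convex optimization (OCO), without smoothness. All our results concern regret. We make no claim of computational efficiency.

\section{Preliminaries}

We regard a sequence as a vector in $\R^n$, $n=dT$. The norm $\|\cdot\|$ is Euclidean, $\phi$ is the standard Gaussian density, and $Z$ is a standard Gaussian vector. The letter $C$ denotes universal constants that may change from line to line.

\subsection{Mixability and Exp-concavity}

\begin{definition}[\cite{Vov01}]
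A loss $\ell:\mathcal Z\times\mathcal Y\to(-\infty,\infty]$ is $\eta$-mixable if for every distribution $\nu$ on $\mathcal Z$ there is $z\in\mathcal Z$ such that $\ell(z,y)\le-\frac1\eta\ln\E_{z'\sim\nu}e^{-\eta\ell(z',y)}$ for all $y$. A function $f$ is $\eta$-exp-concave if $e^{-\eta f}$ is concave.
\end{definition}

\subsection{Gaussian Measures of Complexity}

For $B:\W^T\to[0,\infty]$ and $s>0$, define
\[
S_s(B)=\int_{\R^n}\sup_{u\in\W^T}e^{-B(u)}\phi(y-su)\,dy .
\]
This is Shtarkov's integral \cite{Sht87} with a luckiness function \cite{Gru07}. We call $S_s(B)\le1$ the \emph{Gaussian Kraft inequality}.

The Gaussian width of a nonempty bounded set $A\subset\R^n$ is $\omega(A)=\E\sup_{a\in A}\langle Z,a\rangle$. We also use
\[
\Gamma(U)=\inf\{b\ge1:\ U\text{ is a union of at most }e^b\text{ sets of Gaussian width at most }b\}.
\]
Mourtada \cite{Mou23} showed that this combination of covering numbers and local widths governs the minimax regret of the Gaussian model.

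\section{Proposed Method for Online Prediction}\label{sec:method}

\subsection{Problem Setup}

In round $t$ the learner sees a feature $x_t$, predicts $z_t\in\mathcal Z$, and then sees $y_t\in\mathcal Y$. A parameter $w\in\R^d$ predicts $h(w,x_t)$ and has loss $f_t(w)=\ell(h(w,x_t),y_t)$. The regret is $\Reg(u)=\sum_t\ell(z_t,y_t)-\sum_tf_t(u_t)$. We use the three assumptions of \cite{ZZS25}.

\begin{assumption}\label{a:dom} $\W$ is convex and compact, with diameter at most $D$, where $D>0$.\end{assumption}
\begin{assumption}\label{a:sm} For all $x,y$, the function $w\mapsto\ell(h(w,x),y)$ is $\beta$-smooth on $\R^d$.\end{assumption}
\begin{assumption}\label{a:mix} The loss $\ell$ is $\eta$-mixable.\end{assumption}

We do not need $f_t$ to be convex. Predictions and labels are written as real numbers in \cite{ZZS25}, but the proof of Theorem 1 there does not use this, and we allow arbitrary spaces $\mathcal Z,\mathcal Y$. Least-squares and logistic regression with bounded data satisfy the assumptions. So does the next problem, which supplies our lower bounds.

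\begin{example}[Gaussian problem]\label{ex:g}
Let $\mathcal Y=\R^d$, let $\mathcal Z$ be the probability densities on $\R^d$, and let $\ell(z,y)=-\frac1\eta\ln z(y)$. Let $h(w,x)$ be the density of $\mathcal N(\sqrt{\eta\beta}\,w,I_d)$. Then $\nabla^2f_t=\beta I_d$, and the mixture density witnesses $\eta$-mixability.
\end{example}

\subsection{Generic Framework}

Algorithm~\ref{alg:ew} is Vovk's aggregating algorithm with whole sequences as experts. The fixed-share method of \cite{ZZS25} corresponds to one Markov prior. Our contribution lies in the choice of the prior.

\begin{algorithm}[h]
\caption{Exponential Weights over Sequences}\label{alg:ew}
\begin{algorithmic}[1]
\REQUIRE a prior $\rho_1=\rho$ on sequences $v\in(\R^d)^T$.
\FOR{$t=1,\dots,T$}
\STATE See $x_t$ and predict $z_t$ with $\ell(z_t,y)\le-\frac1\eta\ln\E_{v\sim\rho_t}e^{-\eta\ell(h(v_t,x_t),y)}$ for all $y$.
\STATE See $y_t$ and set $\rho_{t+1}(dv)\propto e^{-\eta f_t(v_t)}\rho_t(dv)$.
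\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $B:\W^T\to[0,\infty]$ be any function and let $s=\sqrt{\eta\beta}$.
\begin{enumerate}
\item[(a)] If $S_s(B)\le1$, there is a finitely supported prior, depending only on $B$ and $s$, with which Algorithm~\ref{alg:ew} satisfies
\[
\Reg(u)\le\frac C\eta\,\big(1+B(u)\big)\qquad\text{for all }u\in\W^T,
\]
on every problem obeying Assumptions \ref{a:dom}--\ref{a:mix} and every data sequence.
\item[(b)] If some learner guarantees $\Reg(u)\le B(u)/\eta$ for all $u$ and all data in Example~\ref{ex:g}, then $S_s(B)\le1$.
\end{enumerate}
\end{theorem}

For a nonempty class $U\subseteq\W^T$, let $R^*(U)$ be the minimax value of $\sup_{u\in U}\Reg(u)$, maximized over the problems that satisfy the assumptions.

\begin{corollary}\label{cor:class}
For every such class, $\frac1{13}\Gamma(sU)\le\max\{1,\eta R^*(U)\}\le C\,\Gamma(sU)$.
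\end{corollary}

\subsection{Analysis of Algorithm~\ref{alg:ew}}

Fix $w_0\in\W$. Replacing $w$ by $s(w-w_0)$ and $\ell$ by $\eta\ell$, we may assume $\eta=\beta=1$ and $0\in\W$. We do so in all proofs for Sections~\ref{sec:method} and~\ref{sec:inst}. Define the cost of $u\in\R^n$ under a prior $\rho$ by
\[
c_\rho(u)=\inf\Big\{\KL(Q\|\rho)+\tfrac12\E_{v\sim Q}\|v-u\|^2:\ \E_{v\sim Q}\,v=u\Big\}.
\]

\begin{lemma}\label{lem:reg}
Algorithm~\ref{alg:ew} satisfies $\Reg(u)\le c_\rho(u)$ for all $u$.
\end{lemma}
\begin{proof}
We follow the three-term decomposition of \cite{ZZS25}. Put $F(v)=\sum_tf_t(v_t)$, and let $Q$ have mean $u$ and finite variance.

\emph{(1) Mixability gap.} The prediction rule telescopes to $\sum_t\ell(z_t,y_t)\le-\ln\E_\rho e^{-F}$.

\emph{(2) Mixability regret.} By smoothness, $F(v)\le\bar F(v):=F(u)+\langle\nabla F(u),v-u\rangle+\frac12\|v-u\|^2$. The Gibbs variational inequality then gives $-\ln\E_\rho e^{-F}\le\E_Q\bar F+\KL(Q\|\rho)$.

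\emph{(3) Comparator gap.} Since $Q$ has mean $u$, we have $\E_Q\bar F=F(u)+\frac12\E_Q\|v-u\|^2$.
\end{proof}

Theorem~\ref{thm:main}(a) is therefore a consequence of the following geometric statement.

\begin{lemma}\label{lem:key}
Let $U\subset\R^n$ be nonempty and bounded, and let $B:U\to[0,\infty]$ satisfy $\int\sup_{u\in U}e^{-B(u)}\phi(y-u)\,dy\le1$. Then some finitely supported prior has $c_\rho\le C(1+B)$ on $U$.
\end{lemma}
\begin{proof}[Proof Sketch]
A testing argument splits the level set $\{B\le b\}$ into $e^{O(b)}$ pieces of Gaussian width $O(b)$. On one piece, the majorizing measure theorem writes each point as a coarse approximation plus increments $\delta_k$. Here $\delta_k$ takes $O(2^k)$ bits to describe, and $\sum_k2^{k/2}\|\delta_k\|=O(b)$. Describing all the increments would cost too much. We select at most one, the $k$-th with probability $q_k\asymp2^{-k/2}\|\delta_k\|$, and multiply it by $1/q_k$. The result is unbiased. Its expected description length and its variance are both $O(b+\sum_k2^kq_k)=O(b)$. Appendix~\ref{app:a} gives the full proof.
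\end{proof}

\begin{remark}[Technical Discussion]
Gaussian comparator distributions appear in \cite{KN04,ZZS25}, and the view of dynamic regret as static regret over sequences appears in \cite{JROC25}. Wang et al.\ \cite{WYY26} remove the first-order error with an unbiased random sequence that switches rarely, in a construction specific to the path length. We use the same principle across the scales of a generic chain. The rescaled increments resemble those in Talagrand's convex-hull form of the majorizing measure theorem \cite{Tal21}.
\end{remark}

\section{Instantiation to Different Comparator Measures}\label{sec:inst}

\subsection{Instantiation to the Path Length}

\begin{theorem}\label{thm:path}
Let $c_*=3\cdot2^{-5/3}\approx0.945$. Under Assumptions \ref{a:dom}--\ref{a:mix}, Algorithm~\ref{alg:ew} with a suitable prior satisfies, for all $u\in\W^T$,
\[
\Reg(u)\le\big(c_*+Cd^{-1/4}\big)\Big(\frac{\beta d^2TP_T^2}{\eta^2}\Big)^{1/3}+\frac d{2\eta}\ln\Big(1+\frac{\eta\beta D^2T}d\Big)+\frac{Cd}\eta .
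\]
Conversely, for every $d$, every $P>0$ and every $\W$ with nonempty interior,
\[
\liminf_{T\to\infty}\frac{R^*(\{u\in\W^T:P_T\le P\})}{(\beta d^2TP^2/\eta^2)^{1/3}}\ge c_* .
\]
\end{theorem}

The learner does not know $P_T$. The path term is smaller than that of \cite{ZZS25} by a factor of order $d^{1/3}\log T$. The prior models the coarse motion of $u$ by a Gaussian random walk whose clock follows arc length, and this part produces $c_*$. Lemma~\ref{lem:key} handles all finer scales, so its unspecified constant affects only the lower-order terms.

\subsection{Instantiation to Nonlinear Dynamics}

Let $\Phi=(\Phi_2,\dots,\Phi_T)$ be $1$-Lipschitz maps from $\W$ to $\W$, fixed in advance. Following Hall and Willett \cite{HW13}, define
\[
P_T^\Phi=\sum_{t=2}^T\|u_t-\Phi_t(u_{t-1})\| .
\]
The best bound we are aware of for this measure is the convex rate $O((T(1+P_T^\Phi))^{1/2})$ of \cite{ZLZ18}. Propagating a randomized comparator through a nonlinear $\Phi_t$ does not preserve unbiasedness, so the arguments of \cite{ZZS25,WYY26} do not carry over directly. Our framework needs only covering numbers.

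\begin{corollary}\label{cor:dyn}
Let $\mathcal F$ be a finite family of such models. Under Assumptions \ref{a:dom}--\ref{a:mix}, Algorithm~\ref{alg:ew} with a suitable prior satisfies, for all $u\in\W^T$ and $\Phi\in\mathcal F$,
\[
\Reg(u)\le C\Big(\frac{\beta d^2T(P_T^\Phi)^2}{\eta^2}\Big)^{1/3}+\frac{Cd}\eta\ln(e+\eta\beta D^2T)+\frac{\ln|\mathcal F|}\eta .
\]
\end{corollary}

Taking identity maps shows that the first term cannot be improved in general. Parametric families are handled by a net. For example, let $\eta=\beta=1$, let $\W$ be the unit ball, and let $\Phi_t(w)$ be the projection of $Aw+a$ onto $\W$, with unknown $\|A\|_{\rm op}\le1$ and $\|a\|\le1$. A net of accuracy $T^{-3/2}$ changes $P_T^\Phi$ by at most $T^{-1/2}$. Competing with the best such model therefore costs an additional $O(d^2\log T)$.

\subsection{More Comparison with Related Work}

\begin{itemize}
\item Mourtada \cite{Mou23} characterizes the minimax regret of Example~\ref{ex:g} for arbitrary parameter sets, and our Lemma~\ref{lem:loc} is a version of his lower bound. The new part of Corollary~\ref{cor:class} is that the same quantity bounds the regret of every smooth mixable problem.
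\item Miyaguchi and Yamanishi \cite{MY19} also seek one prior for all smooth logarithmic losses and compare it with Gaussian lower bounds. They obtain near-minimax regret on $\ell_1$-balls. Theorem~\ref{thm:main} gives such a comparison for all sets and all penalties.
\item Rakhlin and Sridharan \cite{RS14} bound the minimax regret for the bounded squared loss from both sides by sequential offset complexities. Foster et al.\ \cite{FRS15} use related quantities to certify adaptive bounds. These criteria involve suprema over trees, whereas ours is a fixed integral and allows unbounded gradients.
\item The exponent $d^{2/3}$, with logarithmic factors, already appears in \cite{WYY26,WZZ26} for Lipschitz exp-concave losses. Our lower bound is consistent with the $d^{1/3}$ of \cite{Li26}, because the gradients in Example~\ref{ex:g} are unbounded and typically of order $\sqrt d$.
\end{itemize}

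\paragraph{Limitations of Algorithm~\ref{alg:ew}.} The priors may have exponentially large support. Optimality is in the worst case over problems, and a particular loss may allow smaller regret. The algorithm is also improper and needs smoothness. The next section removes these last two restrictions for exp-concave losses.

\section{Extension to General OCO}\label{sec:oco}

The learner must now play $w_t\in\W$. We keep Assumption~\ref{a:dom} and replace the other two.

\begin{assumption}\label{a:exp}
Each $f_t$ is differentiable and $\eta$-exp-concave on $\W$, with $\|\nabla f_t\|\le G$ on $\W$.
\end{assumption}

Put $\gamma=\min\{\eta/4,1/(8GD)\}$. We describe the algorithm after replacing $w$ by $\gamma G(w-w_0)$ and $f_t$ by $\gamma f_t$. In these units $0\in\W$, the diameter is at most $1/8$, and the losses are $1$-Lipschitz and $4$-exp-concave.

\paragraph{Surrogate Loss.} With $g_t=\nabla f_t(w_t)$, we use the quadratic surrogate of \cite{EK16,ZZS25},
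\[
\tilde f_t(w)=\langle g_t,w-w_t\rangle+\langle g_t,w-w_t\rangle^2 .
\]

\paragraph{Penalized Projection.} Chaining priors put mass far outside $\W$, where $\tilde f_t$ is not exp-concave. They also lack the Gaussian structure on which the projection of \cite{ZZS25} relies. We constrain only the mean, as in \cite{HEK18}, and add a convex penalty that pays for the mixability gap:
\[
\mathcal M=\{Q\text{ on }\operatorname{supp}\rho:\ \E_Qv\in\W^T\},\qquad
\Omega_t(Q)=\max_{\|g\|\le1}\E_Q\big(\langle g,v_t\rangle-\tfrac38\big)_+ .
\]

\begin{algorithm}[h]
\caption{Penalized Exponential Weights with Surrogate Loss}\label{alg:oco}
\begin{algorithmic}[1]
\REQUIRE a finitely supported prior $\rho$ with $\mathcal M\neq\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE Let $\rho_t$ minimize $F_t(Q)=\KL(Q\|\rho)+\sum_{i<t}\E_Q\tilde f_i(v_i)+\sum_{i\le t}\Omega_i(Q)$ over $\mathcal M$.
\STATE Play $w_t=\E_{\rho_t}v_t\in\W$ and observe $g_t$.
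\ENDFOR
\end{algorithmic}
\end{algorithm}

With bounded gradients, coin flips take the place of the Gaussian model. For $a\in[-1,1]^n$ and $y\in\{\pm1\}^n$ let $p_a(y)=\prod_i\frac{1+a_iy_i}2$. In the original units, write $\bar u_t=\gamma G(u_t-w_0)$ and
\[
S_\pm(B)=\sum_{y\in\{\pm1\}^n}\sup_{u\in\W^T}e^{-B(u)}p_{\bar u}(y).
\]

\begin{theorem}\label{thm:oco}
Suppose Assumptions \ref{a:dom} and \ref{a:exp} hold, and let $B:\W^T\to[0,\infty]$.
\begin{enumerate}
\item[(a)] If $S_\pm(B)\le1$ or $S_{\gamma G}(B)\le1$, then Algorithm~\ref{alg:oco} with a suitable prior satisfies $\Reg(u)\le C(1+B(u))/\gamma$ for all $u\in\W^T$.
\item[(b)] If a proper learner guarantees $\Reg(u)\le B(u)/(\eta d)$ for all $u$ and all admissible losses, then $S_\pm(B)\le1$.
\end{enumerate}
\end{theorem}

When $\eta GD=O(1)$, the two parts match up to a factor $O(d)$ and an additive $O(1/\eta)$, on every domain. By Theorem~\ref{thm:main}(b), the upper bounds of Section~\ref{sec:inst} also transfer to this setting, up to a constant factor, with $(\eta,\beta)$ replaced by $(\gamma,\gamma G^2)$. In particular, for a given $\Phi$, a proper learner achieves
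\[
\Reg(u)\le C\big(d^2G^2T(P_T^\Phi)^2/\gamma\big)^{1/3}+C(d/\gamma)\ln(e+T).
\]
For the ordinary path length in this setting, we do not improve the dimension exponent of \cite{Li26}.

\section{Conclusion}

For smooth mixable losses, a function of the comparator is an achievable dynamic regret bound, up to universal constants, exactly when it satisfies the Gaussian Kraft inequality. This gives the sharp high-dimensional constant for the path length and fast rates under nonlinear dynamics. It remains open to close the factor $d$ in Theorem~\ref{thm:oco} and to implement Corollary~\ref{cor:dyn} efficiently.

\appendix
\section{Omitted Proofs for Section~\ref{sec:method}}\label{app:a}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:rules}
The cost obeys three rules.
\begin{enumerate}
\item[(i)] If $\rho\ge p\rho'$ with $p>0$, then $c_\rho\le c_{\rho'}+\ln(1/p)$.
\item[(ii)] For a convolution, $c_{\rho*\rho'}(u+u')\le c_\rho(u)+c_{\rho'}(u')$.
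\item[(iii)] If $\rho$ is the law of $AZ$ for a matrix $A$, then $c_\rho(A\theta)\le\frac12\|\theta\|^2+\frac12\ln\det(I+AA^\top)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rule (i) follows from $\KL(Q\|\rho)\le\KL(Q\|\rho')+\ln(1/p)$. For (ii), use $Q*Q'$. Means and variances add, and data processing bounds the divergence by $\KL(Q\|\rho)+\KL(Q'\|\rho')$. For (iii), let $Q$ be the image under $A$ of $\mathcal N(\theta,\Sigma)$, where $\Sigma=(I+A^\top A)^{-1}$. Twice the cost is at most $\|\theta\|^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma+\operatorname{tr}(A^\top A\Sigma)$, and the traces cancel.
\end{proof}

\begin{lemma}\label{lem:chain}
Every nonempty bounded $U\subset\R^n$ has a finitely supported prior with $c_\rho\le C\,\Gamma(U)$ on $U$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rules}(i), a uniform mixture of at most $e^b$ priors adds at most $b$ to the cost. It is therefore enough to obtain cost $Cb$ on a bounded set $A$ with $\omega(A)\le b$, where $b\ge1$. For discrete laws we use $\KL(Q\|\rho)\le\E_Q\ln(1/\rho(v))$.

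\emph{The prior for finite $A$.} Take the sets $A_k$ and the constant $L$ of Lemma~\ref{lem:mm}. Put $M=3L$ and $k_0=\lceil\log_2b\rceil$, so that $b\le2^{k_0}<2b$. Choose $K>k_0$ with $2^{2^K}\ge|A|$, and replace $A_K$ by $A$. Let $V_{k_0}=A_{k_0}$, and for $k_0<k\le K$ let
\[
V_k=\Big\{p+M2^{k/2}\frac{p'-p''}{\|p'-p''\|}:\ p\in A_{k_0},\ p'\in A_k,\ p''\in A_{k-1},\ p'\ne p''\Big\}.
\]
Then $|V_k|\le2^{2^{k+1}}$. Since $\sum_{k\ge0}2^{-2^{k+1}}<1$, there is a prior $\rho$ on $\bigcup_kV_k$ that gives each point of $V_k$ mass at least $2^{-2^{k+2}}$.

\emph{The comparator distribution.} Fix $a\in A$. Let $a_k$ be a point of $A_k$ nearest to $a$. For $k_0<k\le K$ put
\[
\delta_k=a_k-a_{k-1},\qquad q_k=\frac{\|\delta_k\|}{M2^{k/2}} .
\]
Because $\|\delta_k\|\le\operatorname{dist}(a,A_k)+\operatorname{dist}(a,A_{k-1})$, Lemma~\ref{lem:mm} gives
\[
\sum_k2^kq_k\le(1+\sqrt2)Lb/M\le b .
\]
In particular $\sum_kq_k\le1/2$. Let $v=a_{k_0}+\delta_k/q_k\in V_k$ with probability $q_k$, for each $k$ with $q_k>0$, and let $v=a_{k_0}$ otherwise. Call its law $Q$. Then $\E v=a_{k_0}+\sum_k\delta_k=a$, and
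\[
\E\|v-a\|^2\le\E\|v-a_{k_0}\|^2=M^2\sum_k2^kq_k\le M^2b,\qquad
\KL(Q\|\rho)\le4\ln2\,\Big(2^{k_0}+\sum_k2^kq_k\Big)\le9b .
\]

\emph{General $A$.} Let $\epsilon=1/(1+\ln4n)$, and apply the finite case to an $\epsilon$-net $A'\subseteq A$ in the $\ell_1$ norm. Let $\rho'$ put mass $1/2$ at $0$ and mass $1/(4n)$ at each signed coordinate vector. A vector $r$ with $\|r\|_1\le\epsilon$ is the mean of the law with mass $|r_i|$ at $\operatorname{sign}(r_i)\mathbf e_i$ and the remaining mass at $0$. Hence $c_{\rho'}(r)\le\ln2+\epsilon\ln4n+\epsilon/2\le2$. Lemma~\ref{lem:rules}(ii) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:loc}
If $U$ is nonempty and bounded, $b\ge1$, and $\int\sup_{u\in U}\phi(y-u)\,dy\le e^b$, then $\Gamma(U)\le13b$.
\end{lemma}
\begin{proof}
Let $N=\lfloor2e^b\rfloor+1\le3e^b$ and $r^2=8\ln(2N)\le23b$. Suppose $u^1,\dots,u^N\in U$ have pairwise distances greater than $r$. For $y\sim\mathcal N(u^i,I)$ and $j\ne i$,
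\[
\Pr\big(\|y-u^j\|\le\|y-u^i\|\big)=\Pr\big(\langle y-u^i,u^j-u^i\rangle\ge\tfrac12\|u^j-u^i\|^2\big)\le e^{-r^2/8}=\frac1{2N}.
\]
So the open Voronoi cell of $u^i$ has probability at least $1/2$ under $\mathcal N(u^i,I)$. The cells are disjoint, which makes the integral at least $N/2>e^b$, a contradiction. A maximal separated subset therefore gives a cover of $U$ by fewer than $N$ sets $U_i=\{u\in U:\|u-u^i\|\le r\}$ with $u^i\in U$.

For each $i$, a change of variables and Jensen's inequality give
\[
e^b\ge\E\exp\sup_{u\in U_i}\big(\langle Z,u-u^i\rangle-\tfrac12\|u-u^i\|^2\big)\ge\exp\big(\omega(U_i)-r^2/2\big).
\]
Thus $\omega(U_i)\le13b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $j^*=\lceil\Gamma(U)\rceil$, which is finite because $U$ is bounded. Put $U^{(j)}=\{B\le j\}$ for $1\le j<j^*$, and $U^{(j^*)}=U$. For $j<j^*$ and $U^{(j)}$ nonempty, the hypothesis gives $\int\sup_{U^{(j)}}\phi(y-u)\,dy\le e^j$. By Lemma~\ref{lem:loc}, every nonempty $U^{(j)}$ has $\Gamma(U^{(j)})\le13j$. Lemma~\ref{lem:chain} gives it a finitely supported prior of cost $Cj$. Mix these priors with weights at least $2^{-j}$. Each $u$ lies in some $U^{(j)}$ with $j\le1+B(u)$, so Lemma~\ref{lem:rules}(i) gives the claim. \qed

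\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:class}}

Part (a) is Lemma~\ref{lem:reg} combined with Lemma~\ref{lem:key}. For (b), the learner's predictions define a probability density $q(y)=\prod_tz_t(y_t\mid y_1,\dots,y_{t-1})$ on $\R^n$, and $\Reg(u)=\ln(\phi(y-u)/q(y))$. The guarantee says that $q(y)\ge e^{-B(u)}\phi(y-u)$ for all $u$ and $y$. Take the supremum over $u$ and integrate. For the expected regret of a randomized learner, Jensen's inequality gives the same conclusion with $\E q$ in place of $q$.

The upper bound of the corollary follows from Lemmas~\ref{lem:reg} and~\ref{lem:chain}. Part (b), applied to functions that are constant on $U$ and infinite elsewhere, gives
\begin{equation}\label{eq:low}
R^*(U)\ge\ln\int\sup_{u\in U}\phi(y-u)\,dy .
\end{equation}
Lemma~\ref{lem:loc} with $b=\max\{1,R^*(U)\}$ then gives the lower bound. \qed

\section{Omitted Proofs for Section~\ref{sec:inst}}

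A \emph{dyadic interval of size $2^j$} is a set $((l-1)2^j,l2^j]\cap\{1,\dots,T\}$. Its halves are the two corresponding intervals of size $2^{j-1}$, of which the second may be empty.

\subsection{Proof of Theorem~\ref{thm:path}: Upper Bound}

Fix an integer $m\ge1$ and let $P=\sqrt{dm^3/T}$. We build a prior such that every $u\in\W^T$ with $P_T\le P$ has cost at most
\begin{equation}\label{eq:m}
c_*dm+Cd^{3/4}m+\tfrac d2+\tfrac d2\ln(1+D^2T/d).
\end{equation}
Mixing over $m$ with weights $2^{-m}$ adds at most $m$. Each $u$ is covered by some $m\le1+(TP_T^2/d)^{1/3}$, so the bound then follows from Lemma~\ref{lem:reg}.

Let $J\ge0$ be the least integer with $2^J\ge T/(m\sqrt d)$. The nonempty dyadic intervals of size $2^J$ form $N\le2m\sqrt d$ blocks. Let $a_1,\dots,a_N\in\W$ be the block averages of $u$. Write $u$ as the sum of three sequences:
\begin{itemize}
\item the constant sequence $a_1$;
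\item the step sequence equal to $a_j-a_1$ on block $j$;
\item a residual with average zero on every block.
\end{itemize}
By Lemma~\ref{lem:rules}(ii), we may give each part its own prior and add the costs.

\paragraph{(1) The constant part.} Use the constant sequence with value $\mathcal N(0,(D^2/d)I_d)$. By Lemma~\ref{lem:rules}(iii), the cost is at most $\frac d2+\frac d2\ln(1+D^2T/d)$.

\paragraph{(2) The step part.} We first bound a determinant. Let $X_1,\dots,X_T$ be a scalar Gaussian random walk started from $X_0=0$, with step variances $\tau_t\ge0$ and covariance matrix $K$. Let $\sigma_t$ be the conditional variance of $X_t$ given $(X_i+Z_i)_{i<t}$, where the noise $Z$ is independent of the walk. Then
\[
\det(I+K)=\prod_t(1+\sigma_t),\qquad\sigma_1=\tau_1,\qquad\sigma_{t+1}=\sigma_t-\frac{\sigma_t^2}{1+\sigma_t}+\tau_{t+1}.
\]
Summing the recursion gives $\sum_t\sigma_t^2/(1+\sigma_t)\le\sum_t\tau_t$. Since $\ln(1+\sigma)\le\sigma/\sqrt{1+\sigma}$, Cauchy--Schwarz yields
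\begin{equation}\label{eq:det}
\ln\det(I+K)\le\Big(T\sum_t\tau_t\Big)^{1/2}.
\end{equation}

Let $\delta_j=a_j-a_{j-1}$ for $2\le j\le N$. If $t_j$ is uniform on block $j$, then $\delta_j=\E[u_{t_j}-u_{t_{j-1}}]$, so $\sum_j\|\delta_j\|\le P$. Put
\[
V=2^{2/3}m^2/T,\qquad k_j=\lceil dN\|\delta_j\|/P\rceil,\qquad\text{so that }\sum_jk_j\le(d+1)N .
\]
Consider the Gaussian walk that jumps at the start of block $j$ with covariance $\frac{k_jV}{dN}I_d$ and is otherwise constant. Per coordinate, the $j$-th jump has variance at least $\|\delta_j\|V/P$, and the variances sum to at most $(1+1/d)V$. By Lemma~\ref{lem:rules}(iii) and \eqref{eq:det}, the step part costs at most
\[
\frac{P^2}{2V}+\frac d2\sqrt{(1+1/d)TV}\le2^{-5/3}dm+2^{-2/3}dm+m=c_*dm+m .
\]
There are at most $\binom{(d+2)N}N\le(e(d+2))^N$ possible vectors $(k_j)$. Mixing uniformly over them makes the prior independent of $u$ and adds at most $N\ln(e(d+2))\le Cd^{3/4}m$.

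\paragraph{(3) The residual.} It vanishes if $J=0$. Otherwise $2^J<2T/(m\sqrt d)$. For $0\le i<J$, let $\mathcal I_i$ be the dyadic intervals of size $2^{J-i}$ with two nonempty halves, so $|\mathcal I_i|\le N2^i$. For $I\in\mathcal I_i$, let $\psi_I\in\R^T$ be a unit vector that is supported on $I$, constant on each half, and sums to zero. These Haar vectors form an orthonormal basis of the scalar sequences with zero block averages.

The residual has coefficients $\theta_I=\sum_t\psi_I(t)(u_t-u_{\min I})\in\R^d$. Thus $\|\theta_I\|$ is at most $\sqrt{|I|}$ times the path length inside $I$, and $\sum_{I\in\mathcal I_i}\|\theta_I\|\le2^{(J-i)/2}P$. On the bounded set of possible residuals, define
\[
B=N+\sum_{i<J}\big(\sqrt d+i+2\big)\sum_{I\in\mathcal I_i}\|\theta_I\| .
\]
Then $B\le N+C\sqrt d\,2^{J/2}P\le Cd^{3/4}m$.

We check the Kraft inequality for $B$. Let $\lambda=\sqrt d+\alpha$ with $\alpha\ge1$. In $\R^d$ we have $\Pr(\|Z\|>\sqrt d+x)\le e^{-x^2/2}$ for $x\ge0$, so
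\[
\int_{\R^d}\sup_\theta e^{-\lambda\|\theta\|}\phi(y-\theta)\,dy=\E e^{(\|Z\|-\lambda)_+^2/2}\le1+\int_0^\infty xe^{x^2/2}e^{-(x+\alpha)^2/2}dx\le1+e^{-\alpha^2/2}.
\]
After the supremum is enlarged to all coefficient vectors, the Kraft integral factorizes in the Haar basis, and the remaining directions integrate to one. The integral is therefore at most $\exp(-N+N\sum_{i\ge0}2^ie^{-(i+2)^2/2})\le1$. By Lemma~\ref{lem:key}, the residual costs at most $Cd^{3/4}m$. Adding the three parts proves \eqref{eq:m}. \qed

\subsection{Proof of Theorem~\ref{thm:path}: Lower Bound}

We use a Gaussian change of measure in the manner of Pinsker \cite{Pin80}. Translate so that $0$ is interior to $\W$. Fix $\epsilon\in(0,1)$ and define $\mu$ by
\[
\pi\mu=\Big(\frac{2TP^2}{(1+\epsilon)d}\Big)^{1/3}.
\]
For a sequence $y$, let $y^{(0)},\dots,y^{(T-1)}\in\R^d$ be its coefficients in the orthonormal basis formed by the constant $T^{-1/2}$ and the vectors $\sqrt{2/T}\cos(\pi j(t-\frac12)/T)$, $1\le j<T$. This basis diagonalizes $\sum_t\|y_t-y_{t-1}\|^2$, with eigenvalues $4\sin^2(\pi j/2T)\le(\pi j/T)^2$.

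Put $\kappa_0=0$ and $\kappa_j=\mu^2/j^2$ for $j\ge1$. Let $q$ be the density under which the $y^{(j)}\sim\mathcal N(0,(1+\kappa_j)I_d)$ are independent. Define $\hat u$ by $\hat u^{(j)}=\frac{\kappa_j}{1+\kappa_j}y^{(j)}$, and let $X=\sum_{j\ge1}\|\hat u^{(j)}\|^2/\kappa_j$. Direct calculation and Cauchy--Schwarz give
\[
\ln\frac{\phi(y-\hat u)}{q(y)}=\frac d2\sum_j\ln(1+\kappa_j)+\frac X2,\qquad
P_T(\hat u)^2\le T\sum_j\Big(\frac{\pi j}T\Big)^2\|\hat u^{(j)}\|^2=\frac{\pi^2\mu^2X}T .
\]

As $T\to\infty$, we have $\mu\to\infty$ and $\mu/T\to0$. Comparison with integrals gives $\sum_j\ln(1+\kappa_j)\sim\pi\mu$ and $\E_qX=d\sum_j\frac{\kappa_j}{1+\kappa_j}\sim d\pi\mu/2$. Also $\operatorname{Var}_qX\le2\E_qX$. Each coordinate of each $\hat u_t$ is a centered Gaussian with variance at most $\frac2T\sum_j\kappa_j=O(T^{-1/3})$. By Chebyshev's inequality and a Gaussian union bound, the event
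\[
E=\big\{\hat u\in\W^T,\ |X-d\pi\mu/2|\le\epsilon\,d\pi\mu/2\big\}
\]
has $q$-probability tending to one. On $E$ we have $P_T(\hat u)\le P$. Hence \eqref{eq:low} gives
\[
R^*\ge\ln\E_q\Big[\mathbf 1_E\frac{\phi(y-\hat u)}{q(y)}\Big]\ge\Big(\frac{3-\epsilon}4-o(1)\Big)d\pi\mu .
\]
Letting $\epsilon\to0$ yields the constant $\frac342^{1/3}=c_*$. \qed

\subsection{Proof of Corollary~\ref{cor:dyn}}

Fix $\Phi$ and an integer $m_0\ge1$. Put
\[
P=\sqrt{dm_0^3/T},\qquad U=\{u\in\W^T:P_T^\Phi\le P\},\qquad H=d\ln(1+2D\sqrt T).
\]
We show that $\Gamma(U)\le C(dm_0+H)$. The corollary then follows from Lemmas~\ref{lem:reg} and~\ref{lem:chain}: mix over $(\Phi,m_0)$ with weights $2^{-m_0}/|\mathcal F|$, and use some $m_0\le1+(T(P_T^\Phi)^2/d)^{1/3}$.

\paragraph{(1) An adaptive partition.} This step follows Birman and Solomjak \cite{BS67}. Fix an integer $m\ge1$ and $u\in U$. Let $e_t=\|u_t-\Phi_t(u_{t-1})\|$ and $P(I)=\sum_{t\in I,\,t>\min I}e_t$. Starting from the dyadic interval of size $2^{\lceil\log_2T\rceil}$, halve an interval $I$ whenever $|I|P(I)^2>TP^2/m^3$.

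At depth $j$ we have $|I|\le2T2^{-j}$, so a halved interval has $P(I)>P\sqrt{2^{j-1}/m^3}$. At most $\min\{2^j,\sqrt{2m^3/2^j}\}$ intervals are therefore halved at depth $j$, and at most $7m$ in total. The final partition $I_1,\dots,I_K$ has $K\le8m$ nonempty intervals. Encoding the tree with one bit per node shows that at most $2^{15m}$ partitions can arise.

\paragraph{(2) A cover.} Let $\epsilon=P/m$ and fix a maximal $\epsilon$-separated subset of $\W$. A ball of radius $k\epsilon$ contains at most $(2k+1)^d$ of its points. At $t_i=\min I_i$, let $v_{t_i}$ be a point of this subset nearest to $u_{t_i}$. At all other times let $v_t=\Phi_t(v_{t-1})$. Since the maps are $1$-Lipschitz, $\|u_t-v_t\|\le\epsilon+P(I_i)$ on $I_i$. Hence
\[
\|u-v\|^2\le2T\epsilon^2+2KTP^2/m^3\le18TP^2/m^2 .
\]

We count the possible $v$. For $i\ge2$,
\[
\|v_{t_i}-\Phi_{t_i}(v_{t_i-1})\|\le k_i\epsilon,\qquad\text{where }k_i=\big\lceil2+(P(I_{i-1})+e_{t_i})/\epsilon\big\rceil .
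\]
The positive integers $k_i$ sum to at most $3K+m\le25m$, so there are at most $2^{25m}$ such sequences. Given the partition, the $k_i$ and $v_1$, there are at most $\prod_i(2k_i+1)^d\le e^{50dm}$ choices of $v$. Since $P\ge T^{-1/2}$, there are at most $(1+2Dm/P)^d\le e^{dm+H}$ choices of $v_1$. Writing $N(U,x)$ for the covering number at radius $x$, we conclude that
\[
\ln N\big(U,5\sqrt TP/m\big)\le80dm+H\qquad\text{for every integer }m\ge1 .
\]

\paragraph{(3) Local widths.} Taking $m=m_0$ splits $U$ into at most $e^{80dm_0+H}$ pieces, each contained in a ball of radius $r=5\sqrt{dm_0}$. For $0<x\le2r$, taking $m=\lceil m_0r/x\rceil\le3m_0r/x$ gives $\ln N(U,x)\le240dm_0r/x+H$. By Lemma~\ref{lem:dud}, each piece has Gaussian width at most $Cr(\sqrt{dm_0}+\sqrt H)\le C(dm_0+H)$. \qed

\section{Omitted Proofs for Section~\ref{sec:oco}}

Except in the proof of Theorem~\ref{thm:oco}(b), we use the units of Algorithm~\ref{alg:oco}. Thus $\|w\|\le1/8$ on $\W$.

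\subsection{Useful Lemmas}

\begin{lemma}\label{lem:proper}
Algorithm~\ref{alg:oco} satisfies $\Reg(u)\le4c_\rho(u)$ for all $u\in\W^T$.
\end{lemma}
\begin{proof}
The set $\mathcal M$ is compact and convex, and $F_t$ is continuous, so $\rho_t$ exists. For $x=\langle g_t,w_t-u_t\rangle\in[-\frac18,\frac18]$, the tangent inequality for the concave function $e^{-4f_t}$ gives
\begin{equation}\label{eq:sur}
f_t(w_t)-f_t(u_t)\le\tfrac14\ln(1+4x)\le x-x^2=-\tilde f_t(u_t).
\end{equation}

\emph{(1) Mixability gap.} We have $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, and $e^{x-x^2}\le\frac12$ for $x<-\frac12$. So $e^{x-x^2}\le1+x+(-x-\frac12)_+$ on $\R$. Apply this to $x=\langle g_t,w_t-v_t\rangle$, which has mean zero under $\rho_t$. Since $\|w_t\|\le\frac18$,
\begin{equation}\label{eq:gap}
\ln\E_{\rho_t}e^{-\tilde f_t(v_t)}\le\ln\big(1+\Omega_t(\rho_t)\big)\le\Omega_t(\rho_t).
\end{equation}

\emph{(2) Mixability regret.} Let $Q\in\mathcal M$ and $Q_\lambda=(1-\lambda)\rho_t+\lambda Q$ with $\lambda\in(0,1)$. We have the identity
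\[
(1-\lambda)\KL(\rho_t\|\rho)+\lambda\KL(Q\|\rho)=\KL(Q_\lambda\|\rho)+(1-\lambda)\KL(\rho_t\|Q_\lambda)+\lambda\KL(Q\|Q_\lambda).
\]
The other terms of $F_t$ are convex, so
\[
F_t(\rho_t)\le F_t(Q_\lambda)\le(1-\lambda)F_t(\rho_t)+\lambda F_t(Q)-\lambda\KL(Q\|Q_\lambda).
\]
Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives $F_t(Q)\ge F_t(\rho_t)+\KL(Q\|\rho_t)$. By the Gibbs inequality and \eqref{eq:gap},
\begin{equation}\label{eq:pot}
F_t(Q)+\E_Q\tilde f_t(v_t)\ge F_t(\rho_t)-\Omega_t(\rho_t)=:\Lambda_t .
\end{equation}
For $t<T$ and $Q=\rho_{t+1}$, the left side equals $\Lambda_{t+1}$. Hence $\Lambda_T\ge\Lambda_1=\KL(\rho_1\|\rho)\ge0$.

\emph{(3) Comparator gap.} Let $Q$ have mean $u$ and $\KL(Q\|\rho)<\infty$, so that $Q\in\mathcal M$. Then $\E_Q\tilde f_t(v_t)\le\tilde f_t(u_t)+\E_Q\|v_t-u_t\|^2$. For $\|g\|\le1$,
\[
\big(\langle g,v_t\rangle-\tfrac38\big)_+\le\big(\langle g,v_t-u_t\rangle-\tfrac14\big)_+\le\|v_t-u_t\|^2,
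\]
so $\Omega_t(Q)\le\E_Q\|v_t-u_t\|^2$. Now \eqref{eq:pot} at $t=T$ gives
\[
-\sum_t\tilde f_t(u_t)\le\KL(Q\|\rho)+2\E_Q\|v-u\|^2 .
\]
Combine this with \eqref{eq:sur} and take the infimum over $Q$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $U\subseteq\W^T$ be nonempty, let $b\ge1$, and suppose $\sum_y\sup_{u\in U}p_u(y)\le e^b$. Then there is $U'\subseteq\W^T$ with $\Gamma(U')\le Cb$ such that every $u\in U$ has some $u'\in U'$ with $\sum_t\|u_t-u'_t\|\le Cb$.
\end{lemma}
\begin{proof}
Under $p_u$, Hoeffding's inequality gives $\Pr(\langle y-u,a\rangle\ge x)\le e^{-x^2/(2\|a\|^2)}$ for $x\ge0$. This is the only property of the Gaussian used in the covering step of Lemma~\ref{lem:loc}. So $U$ is covered by at most $3e^b$ sets of the form $A=\{u\in U:\|u-a\|\le r\}$, with $a\in U$ and $r^2\le23b$.

Fix one such set, and let $i$ index the $n$ scalar coordinates. Under $y\sim p_a$, the variables $\xi_i=y_i/(1+a_iy_i)$ are independent and centered, and $\frac89\le|\xi_i|\le\frac87$. Moreover $p_u(y)/p_a(y)=\prod_i(1+\xi_i(u_i-a_i))$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ and Jensen's inequality,
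\[
b\ge\ln\E\sup_{u\in A}\frac{p_u(y)}{p_a(y)}\ge\E\sup_{u\in A}\langle\xi,u-a\rangle-\tfrac{64}{49}r^2 .
\]
Let $\varepsilon_i$ be independent uniform signs. The centered variable $\frac89\varepsilon_i$ lies between the two values of $\xi_i$. Bounding a convex function $\psi$ by its chord gives $\E\psi(\frac89\varepsilon_i)\le\E\psi(\xi_i)$. Replacing one coordinate at a time, we obtain
\[
\E\sup_{u\in A}\langle\varepsilon,u\rangle\le\tfrac98\big(b+\tfrac{64}{49}r^2\big)\le35b .
\]

By Lemma~\ref{lem:bl}, $A\subseteq A_1+A_2$ with $\sup_{e\in A_1}\|e\|_1\le Cb$ and $\omega(A_2)\le Cb$. Let $\Pi$ project each of the $T$ entries of a sequence onto $\W$. By Lemma~\ref{lem:dud}, $\omega(\Pi A_2)\le Cb$. If $u\in A$ equals $e+a'$ with $e\in A_1$ and $a'\in A_2$, then $u'=\Pi a'$ satisfies $\sum_t\|u_t-u'_t\|\le\sum_t\|e_t\|\le\|e\|_1$. Take $U'$ to be the union of the sets $\Pi A_2$.
\end{proof}

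\subsection{Proof of Theorem~\ref{thm:oco}}

(a) Under the Gaussian condition, combine Lemmas~\ref{lem:key} and~\ref{lem:proper}.

Now suppose $S_\pm(B)\le1$, and let $j^*=\lceil\Gamma(\W^T)\rceil$. For each nonempty level set $\{B\le j\}$ with $1\le j<j^*$, apply Lemma~\ref{lem:bern} with $b=j$, and then apply Lemma~\ref{lem:chain} to the resulting $U'$. For $j=j^*$, apply Lemma~\ref{lem:chain} to $\W^T$. Mix these priors with weights at least $2^{-j}$. Every $u\in\W^T$ then has some $u'\in\W^T$ with
\[
c_\rho(u')+\sum_t\|u_t-u'_t\|\le C(1+B(u)).
\]
The losses are $1$-Lipschitz, so $\Reg(u)\le\Reg(u')+\sum_t\|u_t-u'_t\|$, and Lemma~\ref{lem:proper} applies to $u'$. In both constructions the level $j^*$ gives finite cost on all of $\W^T$, so $\mathcal M\ne\emptyset$.

(b) In the original units, for $y_t\in\{\pm1\}^d$ let
\[
f_t(w)=-\frac1{\eta d}\sum_{i=1}^d\ln\big(1+\gamma G\,y_{t,i}(w-w_0)_i\big).
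\]
On $\W$, the function $e^{-\eta f_t}$ is a geometric mean of positive affine functions, so it is concave. Also $\|\nabla f_t\|\le\frac{8\gamma G}{7\eta\sqrt d}\le G$. Thus Assumption~\ref{a:exp} holds. A proper learner defines a probability mass function $q(y)=\prod_tp_{\bar w_t}(y_t)$, where $\bar w_t=\gamma G(w_t-w_0)$, and $\eta d\,\Reg(u)=\ln(p_{\bar u}(y)/q(y))$. The guarantee gives $q(y)\ge\sup_ue^{-B(u)}p_{\bar u}(y)$. Summing over $y$ proves the claim. \qed

\section{Technical Lemmas}

We use the following published results. In each, $A\subset\R^n$ is nonempty and bounded, and $L$ is a universal constant.

\begin{lemma}[Majorizing measure theorem; {\cite[Theorem 2.10.1]{Tal21}}]\label{lem:mm}
There are nonempty sets $A_k\subseteq A$ with $|A_k|\le2^{2^k}$, $k\ge0$, such that $\sum_{k\ge0}2^{k/2}\operatorname{dist}(a,A_k)\le L\,\omega(A)$ for every $a\in A$.
\end{lemma}

\begin{lemma}[Bednorz and Lata{\l}a {\cite[Theorem 1.1]{BL14}}]\label{lem:bl}
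Let $\mathfrak b=\E\sup_{a\in A}\langle\varepsilon,a\rangle$ for independent uniform signs $\varepsilon_i$. Then $A\subseteq A_1+A_2$ for some sets with $\sup_{a\in A_1}\|a\|_1\le L\mathfrak b$ and $\omega(A_2)\le L\mathfrak b$.
\end{lemma}

\begin{lemma}[Dudley's bound and the Sudakov--Fernique inequality]\label{lem:dud}
We have $\omega(A)\le L\int_0^{\operatorname{diam}A}\sqrt{\ln N(A,x)}\,dx$. If $\Pi:\R^n\to\R^n$ is $1$-Lipschitz, then $\omega(\Pi A)\le\omega(A)$.
\end{lemma}

\end{document}
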